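# NONPARAMETRIC ESTIMATION OF THE BINARY CHOICE AND THE THRESHOLD-CROSSING MODELS AT THE LOGIT RATE, WITHOUT SMOOTHNESS OF THE ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matzkin (1988, 1992) proved that the systematic function $h$ and the error distribution $F$ of a binary response model can be estimated consistently when neither is parametric. This paper gives conditions under which $h$ can be estimated about as accurately as if $F$ were known to be logistic. The covariates have a density bounded above and below on a cube. The true $h$ is Lipschitz, with slope bounded away from zero in one covariate, or in one for each alternative. In the threshold-crossing model it is affine in that covariate.

For every class of such functions, a rank estimator with $Cn$ observations has mean squared error at most $C(R_n+1/n)$, where $R_n$ is the minimax risk of the logit model with $n$ observations. The distribution $F$ need not be continuous or strictly increasing. In the threshold-crossing model it must only give mass to all intervals of a fixed length in the range of $h$. In the binary choice model it must also satisfy a form of Cramér's condition, and then neither homogeneity nor a linear regressor is needed. With strictly increasing $F$, one attribute per alternative and no other covariates, Cramér's condition is necessary and sufficient for the curvature inequality on which these results rest.

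## 1. INTRODUCTION

Binary threshold-crossing and binary choice models express the probability of a decision as $F(h(r))$. Here $r$ is a vector of observable variables, $h$ is a systematic function, and $F$ is the distribution of an unobservable term. In the choice model, $h$ is the difference between the utilities of two alternatives. Economic theory may restrict $h$, but it seldom says anything about $F$. This paper asks how much accuracy is lost by not knowing $F$.

Manski (1975), Cosslett (1983) and Han (1987) estimated a parametric $h$ without specifying $F$. Matzkin (1988, 1992) allowed both functions to be nonparametric. She proved identification when $F$ is strictly increasing and all admissible functions agree on a sufficiently rich set. In her examples this agreement comes from homogeneity or from a variable that enters linearly. For compact classes, under further regularity conditions, she proved that maximum likelihood is strongly consistent. Matzkin (1991) proved consistency of a nonparametric version of Han's rank estimator.

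Later work obtained rates under stronger conditions. Horowitz (2001) and Jacho-Chávez, Lewbel and Linton (2010) use derivatives of the regression function. Yan (2024) assumes a smooth error density and a linear regressor. Breunig and Martin (2021) assume a quadratic approximation to a rank criterion and obtain rates that involve a measure of ill-posedness.

The closest result is Theorem 3.2 of Horowitz and Mammen (2007). It gives the optimal rate $N^{-k/(2k+1)}$ for univariate additive components when the link and the components all have $k\ge2$ derivatives and the derivative of the link is bounded away from zero. Those authors ask whether components of different smoothness retain their own rates.

We show that, in the two models considered here, $h$ retains its own rate even when $F$ has no smoothness and no lower bound on its slope. We assume a covariate density bounded above and below on a cube, and a Lipschitz true function with slope bounded away from zero in one variable (one for each alternative in the choice model). The main results are these.

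1. In the threshold-crossing model with $h$ affine in that variable, $h$ is a Lipschitz function of the choice probabilities. This holds for every strictly increasing $F$, and also for suitably spread distributions with finitely many atoms.
2. The same holds in the binary choice model, with no restriction on the form of the two utilities, if $F$ also satisfies Cramér's condition on the relevant intervals. Every strictly increasing, absolutely continuous $F$ qualifies, as do some distributions supported on a null set.
3. In both cases, and for every class of such functions, a rank estimator attains the minimax risk of the logit model, up to constant factors in the risk and the sample size and a term of order $1/N$.

Our conditions on the covariates and on the true function are stronger than those Matzkin needs for consistency. The estimator maximizes a rank correlation over a finite set. It is not her maximum likelihood estimator, and we do not claim that it can be computed quickly.

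Several ingredients come from earlier work. That choice probabilities can determine utility up to location and scale goes back to Debreu (1958); Horowitz and Mammen (2007) and Allen and Rehbeck (2019) treat differentiable models. Lemma 3 uses the ideas of Hyers (1941) and Blum, Luby and Rubinfeld (1993) on approximately additive functions. The role of the first projection of a rank criterion is known from Sherman (1993) and Clémençon, Lugosi and Vayatis (2008). Estimation over nets follows Le Cam (1973) and Birgé (1983). The main new step is a global quadratic lower bound for the rank criterion, valid for rough $F$ and for merely measurable competitors $h$.

Section 2 describes the models, and Section 3 states the identification results. Section 4 gives examples. Section 5 defines the estimators, Section 6 gives their rates, and Section 7 summarizes. The proofs are in the appendices.

## 2. THE MODELS

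In both models we observe independent copies of $(y,r)$, where

$$y=1[h^*(r)-\eta\ge0]. \tag{1}$$

The term $\eta$ is independent of $r$ and has distribution function $F^*$, so $\Pr(y=1\mid r)=F^*(h^*(r))$. We write $F^*(J)=\Pr(\eta\in J)$ for a set $J$, and $G$ for the distribution of $r$.

**The binary threshold-crossing model.** Here $r=(s,z)\in[0,1]^q\times[0,1]$, with $q\ge0$. The admissible functions have the form

$$h(s,z)=\alpha_0(s)+\alpha_1(s)z. \tag{2}$$

**The binary choice model.** Here $r=(s,z_1,z_2)\in[0,1]^q\times[0,1]^2$. The admissible functions have the form

$$h(s,z_1,z_2)=V_1(s,z_1)-V_2(s,z_2). \tag{3}$$

The scalar $z_j$ is one attribute of alternative $j$. The vector $s$ collects the socioeconomic characteristics and all remaining attributes. Knowing $h$ is equivalent to knowing $(V_1,V_2)$ up to a common additive function of $s$.

We let $W$ be a set of functions of the appropriate form, and $\Gamma$ the set of all nondecreasing functions from $\mathbb R$ to $[0,1]$. The uniform distribution on the cube is $\mu$. The norms of $L^2(\mu)$ and $L^1(\mu)$ are $\|\cdot\|$ and $\|\cdot\|_1$.

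## 3. IDENTIFICATION

The assumptions involve two constants $\kappa,\tau\in(0,1)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\kappa,\tau,q)$ and may change from line to line.

**Assumptions on the set of functions $W$:**

**W.1.** Every $h\in W$ is measurable, has the form (2) [or (3)], and satisfies $|h|\le1$.

**W.2.** All functions in $W$ have $\mu$-mean zero and the same norm, and $h^*\in W$.

**W.3.** The function $h^*$ is Lipschitz with constant $1/\kappa$. It increases in $z$ [increases in $z_1$ and decreases in $z_2$] at a rate of at least $20\tau$.

Assumption W.2 fixes location and scale, which (1) cannot determine. Assumption W.3 concerns only the true function. The other members of $W$ need not be continuous or monotone, and $W$ need not be compact.

Let $T_s$ be the range of $h^*(s,\cdot)$. Let $I_s$ be the closed interval obtained by trimming $6\tau$ from each end of $T_s$. For an interval $J$, put

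$$\Delta(J)=\inf_{|\xi|\ge1}\Big\{F^*(J)-\Big|\int_Je^{i\xi t}\,dF^*(t)\Big|\Big\}.$$

**Assumptions on the distribution $F^*$:**

**Γ.1.** $F^*(J)\ge\kappa$ for every closed interval $J$ of length $\tau$ in the range of $h^*$.

**Γ.2.** In the binary choice model, $\Delta(I_s)\ge\kappa$ for every $s$.

Assumption Γ.1 says nothing about shorter intervals. Assumption Γ.2 is a quantitative form of Cramér's condition. It prevents $F^*$ from being almost concentrated on a lattice.

**Assumption on the distribution $G$:**

**G.1.** $G$ has a density with values in $[\kappa,1/\kappa]$ on the cube.

Under G.1, the norms of $L^2(G)$ and $L^2(\mu)$ are equivalent. The density need not be continuous.

We measure the disagreement between the orderings given by $h$ and $h^*$ by

$$D_t(h)=(\mu\otimes\mu)\{(r,r'):h^*(r)<t\le h^*(r'),\ h(r)\ge h(r')\},\qquad D(h)=\int D_t(h)\,dF^*(t).$$

**THEOREM 1:** *Suppose that the threshold-crossing model satisfies W.1–W.3 and Γ.1. Then, for all $(h,F)\in W\times\Gamma$,*

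$$c\|h-h^*\|^2\le D(h)\le C\|h-h^*\|^2 \tag{4}$$

*and*

$$\|h-h^*\|\le C\|F\circ h-F^*\circ h^*\|. \tag{5}$$

*In particular, the choice probabilities identify $h^*$, and they identify $F^*$ almost everywhere on the range of $h^*$.*

**THEOREM 2:** *Suppose that the binary choice model satisfies W.1–W.3, Γ.1 and Γ.2. Then the conclusions of Theorem 1 hold.*

By (5), any estimator with values in $W\times\Gamma$, including maximum likelihood, estimates $h^*$ at least as fast as it estimates the choice probabilities. The next result explains why Γ.2 appears.

**THEOREM 3:** *Consider the binary choice model with $q=0$. Suppose that $h^*$ has mean zero, satisfies W.3, and has $\sup|h^*|<1$. Let $W$ be the largest set satisfying W.1 and W.2, and let $T$ be the interior of the range of $h^*$.*

*(a) If $F^*$ is strictly increasing, the first inequality in (4) holds on $W$ for some $c>0$ if and only if*

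$$\limsup_{\xi\to\infty}\Big|\int_Te^{i\xi t}\,dF^*(t)\Big|<F^*(T).$$

*(b) If $F^*$ is concentrated on a lattice, $h^*$ is not identified.*

A distribution on a fine lattice can satisfy Γ.1, so Γ.2 cannot be deleted from Theorem 2.

## 4. EXAMPLES

**EXAMPLE 1:** Let $h$ be homogeneous of degree one, observed on a truncated cone with points $(1+z)(1,s)$. Its value there is $(1+z)h(1,s)$, which has the form (2).

**EXAMPLE 2:** The additively separable functions $z+\alpha_0(s)$ also have the form (2). These are the two threshold-crossing specifications of Matzkin (1988). The normalization in W.2 preserves the form (2).

**EXAMPLE 3:** Let $V$ be a function on $[0,1]^K$ of characteristics $w$ and attributes $a$. Suppose that it increases at a rate of at least one in the last attribute. Put

$$h_V=V(w,a_1)-V(w,a_2),$$

and let $z_j$ be the last coordinate of $a_j$. Let $V$ range over the functions of this kind in the Hölder ball of order $\beta\ge1$ and radius $L$. Then $h_V$ has mean zero and $6^{-1/2}\le\|h_V\|\le2L$. The set

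$$W=\{h_V/(5L\|h_V\|)\}$$

satisfies W.1 and W.2. All its members satisfy W.3, with constants depending only on $K$ and $L$.

**EXAMPLE 4:** In Example 3, replace the Hölder ball by the concave functions that are bounded by $L$ and are $L$-Lipschitz. The same statements hold. Neither example imposes homogeneity or linearity in any variable.

**EXAMPLE 5:** Divide $[-1,1]$ into finitely many intervals of length at most $\tau/2$. If $F^*$ gives each of them positive mass, Γ.1 holds for some $\kappa$. This covers every strictly increasing $F^*$.

Suppose that on each of these intervals $F^*$ dominates a nonzero measure $\nu$ whose Fourier transform satisfies $\sup_{|\xi|\ge1}|\hat\nu(\xi)|<\nu(\mathbb R)$. Then Γ.2 also holds for some $\kappa$, by the triangle inequality. Every absolutely continuous $\nu$ has this property, by the Riemann–Lebesgue lemma. So does a rescaled Cantor measure: its normalized transform has modulus $\prod_{k\ge1}|\cos(a\xi/3^k)|$ for some $a>0$, and for $\xi\ge1$ one argument lies in $[\min(a,1)/3,1]$. Thus both assumptions can hold when the support of $\eta$ has Lebesgue measure zero.

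## 5. ESTIMATION

Given $N\ge2$ observations, define the rank correlation

$$Q_N(h)=\frac1{N(N-1)}\sum_{i\ne j}(y^i-y^j)\,\operatorname{sgn}\big(h(r^i)-h(r^j)\big).$$

For a finite nonempty set $H\subset W$, the estimator $\hat h$ maximizes $Q_N$ over $H$. Ties are broken by a fixed ordering. No estimate of $F^*$ or $G$ is used.

To estimate $F^*$, take a second, independent sample of size $N$. Partition $[-1,1]$ into $m=\lceil N^{1/3}\rceil$ intervals of equal length. On each interval $B$, let $\tilde F$ be the average of the new responses for which $\hat h(r^i)\in B$, or zero if there are none.

Let $\Gamma_m$ be the finite set of nondecreasing functions that are constant on these intervals and take values in $\{0,1/m,\dots,1\}$. The estimator $\hat F$ minimizes $\|F\circ\hat h-\tilde F\circ\hat h\|_1$ over $\Gamma_m$.

## 6. CONSISTENCY AND RATES

Throughout this section, G.1 and the assumptions of Theorem 1 or Theorem 2 hold. The bounds are uniform over all $(h^*,F^*,G)$ that satisfy them with given constants.

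**THEOREM 4:** *Let $\delta=\min_{h\in H}\|h-h^*\|$. For every $x>0$ with $x\ge C\delta$,*

$$\Pr(\|\hat h-h^*\|\ge x)\le4e^{-cNx^2}+4\sum_{h\in H:\ \|h-h^*\|\ge x}e^{-cN\|h-h^*\|^2}. \tag{6}$$

*Consequently,*

$$E\|\hat h-h^*\|^2\le C\Big(\delta^2+\frac{\log(2\,\#H)}N\Big). \tag{7}$$

*If $H=H_N$ satisfies $\delta\to0$ and $\log\#H_N=o(N)$, then $\|\hat h-h^*\|\to0$ almost surely.*

Since $L^2(\mu)$ is separable, we may take $H_N$ to be the first $N$ terms of a dense sequence in $W$. Strong consistency therefore requires no compactness.

To state the main result, let

$$R_n(W)=\inf_{\tilde h}\ \sup_{h\in W}E_h\|\tilde h-h\|^2$$

be the minimax risk from $n$ observations when $G=\mu$ and $\eta$ is known to be standard logistic.

**THEOREM 5:** *Let $W$ be any set satisfying W.1 and W.2 whose members all satisfy W.3. For every $n\ge1$ there is a finite $H\subset W$, depending only on $W$ and $n$, such that for all $N\ge Cn$,*

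$$E\|\hat h-h^*\|^2\le C\big(R_n(W)+1/n\big).$$

*This holds for every $h^*\in W$, every $G$ satisfying G.1, and every $F^*$ satisfying Γ.1 (and Γ.2 in the binary choice model).*

**COROLLARY:** *For suitable sets $H$, the mean squared error of $\hat h$ is*

- *$O(N^{-2\beta/(2\beta+K)})$ in Example 3;*
- *$O(N^{-4/(K+4)})$ in Example 4;*
- *at most $Ck/N$ when $W$ lies in a linear space of dimension $k$.*

*If $L$ is sufficiently large, the first two orders are minimax optimal, even when $F^*$ is known to be logistic.*

The order $\beta$ need not be known. One may compute up to $N$ estimators from different sets $H$ on half of the sample, and maximize the rank correlation among them on the other half. By (7), the resulting risk is at most a constant times the best of their risks, plus $C(\log N)/N$.

**THEOREM 6:** *The estimator $\hat F$ satisfies*

$$E\|\hat F\circ h^*-F^*\circ h^*\|_1+E\|\hat F\circ\hat h-F^*\circ h^*\|_1\le C\big(N^{-1/3}+E\|\hat h-h^*\|\big).$$

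The term $N^{-1/3}$ is the usual rate for a monotone regression with known index. We make no claim that the second term is optimal for estimating $F^*$.

## 7. SUMMARY

Under W.1–W.3 and G.1, an error distribution that gives mass to all intervals of a fixed length suffices for stable identification of the threshold-crossing model. In the binary choice model, adding Cramér's condition removes the need for restrictions on the form of the utilities. In both cases the rank criterion is comparable to the squared distance from the true function. Maximizing it over a net attains the logit rate in the sense of Theorem 5, and a second step estimates the error distribution.

## APPENDIX A

This appendix proves Theorems 1–3. We first describe coordinates for a fixed $s$. Let $\mu_s$ be the uniform distribution of the remaining variables, and let $|\cdot|$ denote Lebesgue measure.

In the threshold-crossing model, $z\mapsto h^*(s,z)$ is bi-Lipschitz onto $T_s$. Every function of the form (2) is then an affine function of $h^*$.

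In the choice model, put $x=V_1^*(s,z_1)$ and $y=-V_2^*(s,z_2)$. (The response variable does not appear in this appendix.) This is a bi-Lipschitz map onto a rectangle $X\times Y$ with sides $L_1,L_2\in[20\tau,2]$. In these coordinates $h^*=x+y$, and every function of the form (3) is a sum $\varphi(x)+\psi(y)$. When convenient we translate so that $X=[0,L_1]$ and $Y=[0,L_2]$, translating $F^*$ accordingly.

In both models the image of $\mu_s$ has a density between $c$ and $C$. We may therefore calculate with Lebesgue measure.

**LEMMA 1 (upper bounds):** *Let $h\in W$ and $g=h-h^*$. Put*

$$k_h(r)=\mu\{r':\operatorname{sgn}(h(r)-h(r'))\ne\operatorname{sgn}(h^*(r)-h^*(r'))\}.$$

*For all real $t$ and all $a\ge0$,*

$$\mu\{|h^*-t|\le a+|g|\}\le C(a+\|g\|),\qquad D_t(h)\le C\|g\|^2,\qquad\|k_h\|\le C\|g\|.$$

**PROOF:** We can write $|g|\le g_1+g_2$, where $g_j\ge0$, $\|g_j\|\le C\|g\|$, and the conditional density of $h^*$ given $g_j$ is at most $C$. For (2), take $g_1=\sup_z|g(s,z)|$ and $g_2=0$. For (3), write $g$ as a function of $(s,z_1)$ plus a function of $(s,z_2)$ with zero integral over $z_2$. These two terms are orthogonal, and we take their absolute values. The density bounds follow from W.3.

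The first event implies $|h^*-t|\le a+2g_j$ for some $j$. Conditioning on $g_j$ proves the first bound.

On the event defining $D_t$, both $|h^*(r)-t|$ and $|h^*(r')-t|$ are at most four times the largest of $g_1(r),g_2(r),g_1(r'),g_2(r')$. Given any one of these four variables, $h^*(r)$ and $h^*(r')$ are independent with bounded densities. A union bound gives $D_t\le C(\|g_1\|^2+\|g_2\|^2)$.

Finally, different signs imply $|h^*(r)-h^*(r')|\le|g(r)|+|g(r')|$. The first bound gives $k_h(r)\le C(|g(r)|+\|g\|)$. Q.E.D.

For functions $f_1$ on $X$ and $f_2$ on $Y$, a *pooled median* is a median of their values under normalized Lebesgue measure on the disjoint union of $X$ and $Y$.

**LEMMA 2 (a Poincaré inequality):** *Let $X,Y$ be intervals with lengths in $[15\tau,2]$. Obtain $I$ by trimming between $4\tau$ and $7\tau$ from each end of $X+Y$. Let $\nu$ be a measure on $I$ of mass at most one. Suppose that it gives mass at least $\kappa$ to every closed subinterval of length $\tau$, and that $\nu(I)-|\hat\nu(\xi)|\ge\kappa$ for $|\xi|\ge1$. For bounded measurable $f_1,f_2$, put*

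$$\mathcal E_t=\int_{X\cap(t-Y)}(f_1(x)-f_2(t-x))^2\,dx,\qquad\mathcal E=\int\mathcal E_t\,d\nu(t).$$

*Then every pooled median $\ell$ satisfies*

$$\int_X(f_1-\ell)^2+\int_Y(f_2-\ell)^2\le C\mathcal E.$$

**PROOF:** Translate so that $X=[0,L_1]$ and $Y=[0,L_2]$. Call $t$ *good* if $\mathcal E_t\le\mathcal E/\kappa$. Every closed subinterval of $I$ of length $\tau$ contains a good point. Choose good points $t_0\in[7\tau,8\tau]$ and $t_1\in[9\tau,10\tau]$, and let $P=t_1-t_0\in[\tau,3\tau]$. Comparing both $f_2(y)$ and $f_2(y+P)$ with $f_1(t_0-y)$ gives

$$\int_0^{7\tau}(f_2(y+P)-f_2(y))^2\,dy\le4\mathcal E/\kappa.$$

Let $[a,a+\tau]\subset[0,L_1-P]$, and choose a good $t\in[a+7\tau,a+8\tau]$. For $x\in[a,a+\tau]$, the point $y=t-x-P$ lies in $[0,7\tau]$. Compare successively $f_1(x+P)$, $f_2(y)$, $f_2(y+P)$ and $f_1(x)$. Summing over a bounded number of such intervals gives

$$\int_0^{L_1-P}(f_1(x+P)-f_1(x))^2\,dx\le C\mathcal E.$$

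By symmetry the same holds for $f_2$.

Let $\tilde f_j$ be the $P$-periodic extension of the restriction of $f_j$ to $[0,P)$. Since $L_j/P\le2/\tau$, we have $\int_0^{L_j}(f_j-\tilde f_j)^2\le C\mathcal E$. For $t\in I$, the interval $X\cap(t-Y)$ has length at least $4\tau>P$. Hence

$$\int_I\int_0^P(\tilde f_1(x)-\tilde f_2(t-x))^2\,dx\,d\nu(t)\le C\mathcal E.$$

Let $a_k$ and $b_k$ be the Fourier coefficients of $\tilde f_1(x)$ and $\tilde f_2(-x)$ at frequency $\xi_k=2\pi k/P$. By Parseval's identity, the left side equals

$$P\sum_k\int|a_k-b_ke^{-i\xi_kt}|^2d\nu(t)\ \ge\ P\kappa\Big(|a_0-b_0|^2+\sum_{k\ne0}(|a_k|^2+|b_k|^2)\Big).$$

Here we used $|\xi_k|\ge1$ for $k\neq0$. This proves the claim with $a_0$ in place of $\ell$, and hence with the pooled mean. A median differs from the mean by at most one standard deviation. Q.E.D.

**LEMMA 3 (an affine approximation):** *Fix $s$ and $h\in W$. Let $t\mapsto\omega_t\in[-1,1]$ be measurable, and put*

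$$e_t(s)=\mu_s\{h^*<t,\ h>\omega_t\}+\mu_s\{h^*\ge t,\ h<\omega_t\}.$$

*Suppose that $\int_{I_s}e_t(s)\,dF^*(t)\le e$, where $e>0$. Then there is a nondecreasing affine function $\Lambda_s$, bounded by $C$ on $[-1,1]$, such that*

$$\begin{aligned}\mu_s\{h^*<t,\ h\ge\omega\}&\ge c(\Lambda_s(t)-\omega-Ce),\\ \mu_s\{h^*\ge t,\ h\le\omega\}&\ge c(\omega-\Lambda_s(t)-Ce)\end{aligned} \tag{A.1}$$

*whenever $|\omega|\le2$ and $t\in T_s$ is at least $2\tau$ from the ends of $T_s$.*

**PROOF:** If $e$ exceeds a fixed positive constant, take $\Lambda_s=0$ and $C$ large.

In the threshold-crossing model, $h$ is an affine function of $h^*$ with bounded slope. If the slope is negative, then $e_t(s)\ge c$ on $I_s$, so $e\ge c$. Otherwise let $\Lambda_s$ be this affine function. Then (A.1) follows by considering the values of $h^*$ within $c|\Lambda_s(t)-\omega|$ of $t$.

In the choice model, write $h=\varphi(x)+\psi(y)$. We use Lebesgue measure, changing $e$ by a constant factor. Let $M$ be a large constant, fixed in Step 3, and assume $e\le M^{-2}$.

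*Step 1: rearrangement.* Let $u$ and $v$ be the nondecreasing rearrangements of $\varphi$ and $\psi$. Each has oscillation at most 2. Replacing $(\varphi,\psi)$ by $(u,v)$ does not increase the measure of any set in the definition of $e_t(s)$ or in (A.1). Indeed, among subsets of $X$ of a given measure, an upper interval has the smallest intersection with $\{x<t-y\}$, and a lower interval has the smallest intersection with its complement. Apply this for each fixed $y$, and then repeat in the other variable. It therefore suffices to treat $h=u+v$.

Put $\delta=Me$ and $\theta=M^2e$. For $t\in I_s$, discard the points $x\in X\cap(t-Y)$ for which one of the following holds:

- $t-x$ is within $\delta$ of an end of $Y$;
- the sections at $x$ of the two sets defining $e_t(s)$ have total length at least $\delta$;
- $v(t-x+\delta)-v(t-x-\delta)>\theta$.

These sets have measures at most $2\delta$, $e_t(s)/\delta$ and $4\delta/\theta$. At every remaining $x$, monotonicity places both $\omega_t-u(x)$ and $v(t-x)$ between $v(t-x-\delta)$ and $v(t-x+\delta)$. Thus

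$$|u(x)+v(t-x)-\omega_t|\le\theta \tag{A.2}$$

outside a set of $dx\,dF^*(t)$-measure at most $7/M$.

*Step 2: increments.* Fix $d\in[0,\tau]$. On $X$ and $Y$ trimmed by $d/2$ at each end, put

$$f_1(x)=u(x+d/2)-u(x-d/2),\qquad f_2(y)=v(y+d/2)-v(y-d/2).$$

Two applications of (A.2) give $|f_1(x)-f_2(t-x)|\le2\theta$ outside a set of measure $14/M$. Let $\ell(d)\in[0,2]$ be a pooled median. Apply Lemma 2, with $\nu$ the restriction of $F^*$ to $I_s$, to the functions $f_j-\ell(d)$ truncated at $\pm M\theta$. For these functions $\mathcal E\le8\theta^2+56M\theta^2$. With $\theta'=M\theta$, Chebyshev's inequality gives

$$|u(x+d)-u(x)-\ell(d)|\le\theta' \tag{A.3}$$

outside a set of $x$ of measure at most $\zeta=C/M$. The same holds for $v$. The constant here does not depend on $M$ or $d$.

*Step 3: linearity.* Let $n_0=\lceil2/\tau\rceil$, and fix $M$ so that $2n_0\zeta\le\tau/4$. If $d+d'\le\tau$, we can choose $x$ so that (A.3) holds at $(x,d)$, $(x+d,d')$ and $(x,d+d')$. Hence

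$$|\ell(d+d')-\ell(d)-\ell(d')|\le3\theta'.$$

Put $\lambda=\ell(\tau)/\tau\in[0,2/\tau]$, $\ell_0(d)=\ell(d)-\lambda d$, and $b=\sup|\ell_0|$. For $d\le\tau/2$, doubling gives $|\ell_0(d)|\le(b+3\theta')/2$. For $d>\tau/2$, we have $|\ell_0(d)|\le|\ell_0(\tau-d)|+3\theta'$. Thus $b\le9\theta'$.

Every shift within $X$ is a sum of $n_0$ shifts of length at most $\tau$. For each such shift, the increment of $u(x)-\lambda x$ is therefore at most $10n_0\theta'$ in absolute value outside a set of measure $n_0\zeta$. By Fubini's theorem, $u(x)-\lambda x$ is within $10n_0\theta'$ of a constant outside a set of measure $2n_0\zeta\le\tau/4$. The same holds for $v(y)-\lambda y$.

Let $\Lambda_s(t)$ be $\lambda t$ plus the sum of these two constants. For every $t'\in T_s$ at least $\tau$ from its ends,

$$|\{x:|u(x)+v(t'-x)-\Lambda_s(t')|\le Ce\}|\ge\tau/2.$$

Since $|u+v|\le1$, the function $\Lambda_s$ is bounded by $C$ on $[-1,1]$. If $a=\Lambda_s(t)-\omega-Ce>0$, integrate the last display over $t'\in(t-c'a,t)$, where the constant $c'$ is so small that $c'a\le\tau$ and $\lambda c'\le1$. This proves the first line of (A.1). The second is symmetric. Q.E.D.

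The next two lemmas provide the passage to a mean square bound. In the choice model, for fixed $s$ and $E\subset X\times Y$, define

$$\pi_b(E)=\int_{I_s}|\{x:(x,t-b-x)\in E\}|\,dF^*(t).$$

Both marginals of $\pi_b$ are bounded by Lebesgue measure.

**LEMMA 4 (expansion):** *There are constants $b_0,c_2>0$ with the following property. If $|b|\le b_0$, and $A\subset X$ and $B\subset Y$ satisfy $|A|+|B|\le(L_1+L_2)/2$, then*

$$\Pi:=\pi_b(A\times B^c)+\pi_{-b}(A^c\times B)\ge c_2(|A|+|B|).$$

**PROOF:** Assume $|b|\le\tau$. Obtain $X'$ and $Y'$ by trimming $\tau/2$ from each end of $X$ and $Y$. Put $\Theta=|A|+|B|$ and $\Theta'=|A\cap X'|+|B\cap Y'|$.

Choose a weight $\chi$ with values in $[0,1]$ that equals one on $X'\times Y'$, vanishes outside $X\times Y$, and is $(2/\tau)$-Lipschitz in each variable. Let $d\pi'_b=\chi\,d\pi_b$, and put

$$S_b^\pm=\pi'_b(A\times B^c)\pm\pi'_b(A^c\times B).$$

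Apply Lemma 2 on $X'\times Y'$ to the indicators of $A$ and $B$, with the restriction of $F^*$ to $I_s$ shifted by $-b$. Since $\Theta'\le\frac23(|X'|+|Y'|)$, this gives $S_b^+\ge c_1\Theta'$ for a constant $c_1>0$.

Also, $S_b^-=\pi'_b(A\times Y)-\pi'_b(X\times B)$. The Lipschitz property of $\chi$ yields $|S_b^--S_{-b}^-|\le4|b|\Theta/\tau$. Therefore

$$\Pi\ge\tfrac12(S_b^++S_b^-)+\tfrac12(S_{-b}^+-S_{-b}^-)\ge c_1\Theta'-2|b|\Theta/\tau.$$

For $x\in X$ and $t\in[x+7\tau,x+8\tau]$, we have $t\in I_s$ and $t-b-x\in Y'$. By Γ.1,

$$\kappa|A|\le\pi_b(A\times Y')\le\pi_b(A\times B^c)+|B\cap Y'|.$$

Adding the corresponding inequality for $B$ and $\pi_{-b}$ gives $\kappa\Theta\le\Pi+\Theta'$. Hence $(1+c_1)\Pi\ge(c_1\kappa-2|b|/\tau)\Theta$, and it remains to take $b_0$ small. Q.E.D.

**LEMMA 5 (mean square bound):** *Let $g$ have the form (2) [or (3)], with $|g|\le M$. For $\rho>0$, put*

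$$\Phi(r,t)=|g(r)|\,1\big[t-h^*(r)\text{ lies strictly between }0\text{ and }\rho g(r)\big].$$

*For every $s$,*

$$\int g^2\,d\mu_s\le C\int_{I_s}\int\Phi(r,t)\,d\mu_s\,dF^*(t),$$

*where $C$ may also depend on $M$ and $\rho$.*

**PROOF:** Decreasing $\rho$ decreases $\Phi$, so we may take $\rho$ to be a small constant.

In the threshold-crossing model, $g=\bar g(h^*)$, where $\bar g$ is affine with bounded slope. Let $t\in I_s$. If $t-h^*$ lies between $0$ and $\rho\bar g(t)/2$, then $|g-\bar g(t)|\le|\bar g(t)|/2$. Hence $\int\Phi\,d\mu_s\ge c\bar g(t)^2$. Now $I_s$ contains two intervals of length $\tau$ at distance $\tau$ from each other, and each has mass at least $\kappa$. Since $\bar g$ is affine, $\int_{I_s}\bar g^2\,dF^*\ge c\sup_{T_s}\bar g^2$. This proves the claim.

In the choice model, write $g=f_1(x)-f_2(y)$ with pooled median zero. Then $|f_j|\le2M$. Assume $2M\rho\le b_0$. For $a>0$, put

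$$A_a=\{f_1>a\},\qquad B_a=\{f_2>a\},\qquad\Theta(a)=|A_a|+|B_a|.$$

Define $\gamma\in(0,1)$ by $(1-\gamma)^{-2}=1+c_2/2$, and write $a'=(1-\gamma)a$. For $0<b<\rho\gamma a$, Lemma 4 and the bound on the marginals give

$$\pi_b(A_a\times B_{a'}^c)+\pi_{-b}(A_{a'}^c\times B_a)\ge(1+c_2)\Theta(a)-\Theta(a'). \tag{A.4}$$

For $a>2M$ this is trivial, because $\Theta(a)=0$.

Integrate (A.4) over $b$ and then over $a$. The right side becomes

$$\frac{\rho\gamma c_2}2\int_0^\infty a\Theta(a)\,da=\frac{\rho\gamma c_2}4\Big(\int_X(f_1)_+^2+\int_Y(f_2)_+^2\Big).$$

In the first term on the left, $b=t-x-y$ and $g>\gamma a$, so $0<t-h^*<\rho g$. For a fixed $(x,y)$, the contributing values of $a$ lie in $[f_2(y),f_1(x)]$, an interval of length $g$. The second term is treated in the same way, with $g<0$. Thus the integrated left side is at most $\int_{I_s}\iint\Phi\,dx\,dy\,dF^*$.

The negative parts are bounded by using the sets $\{f_j<-a\}$ and reversing the sign of $b$. Q.E.D.

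**PROOF OF THEOREMS 1 AND 2:** The upper bound in (4) follows from Lemma 1. For the lower bound, fix $h\in W$ and any $\varepsilon>0$ with $D(h)\le\varepsilon^2$. Write $D_t=D_t(h)$.

*Step 1: thresholds.* For every $\omega$,

$$D_t\ge\mu\{h^*<t,\ h>\omega\}\ \mu\{h^*\ge t,\ h\le\omega\}.$$

Let $\omega_t$ be the smallest $\omega\in[-1,1]$ for which the first factor is at most $D_t^{1/2}$. It is measurable in $t$. For $\omega<\omega_t$, the second factor is at most $D_t^{1/2}$. With $e_t(s)$ as in Lemma 3, we obtain $\int e_t(s)\,ds\le2D_t^{1/2}$. Hence

$$\iint e_t(s)\,dF^*(t)\,ds\le2\varepsilon. \tag{A.5}$$

*Step 2: a common affine function.* By continuity, $I=\bigcup_sI_s$ is a compact interval. Choose a bounded number of increasing points $t_k\in I$, including its ends, with consecutive gaps at most $\tau$. Put $J_k=[t_k-2\tau,t_k+2\tau]$.

Each $t_k$ belongs to some $I_s$, and the ends of $T_s$ are Lipschitz in $s$. So, for all $s$ in a set of measure at least $c$, the interval $J_k$ lies in $T_s$ at distance at least $2\tau$ from its ends. By (A.5) and Markov's inequality, this set has a subset $\mathcal S_k$ of measure at least $c/2$ on which $\int e_t(s)\,dF^*\le C\varepsilon$.

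Apply Lemma 3 to each $s\in\mathcal S_k$. Letting $\omega$ approach $\omega_t$ from above and below in (A.1) gives

$$|\Lambda_s(t)-\omega_t|\le C(\varepsilon+e_t(s)),\qquad t\in J_k.$$

Take $s,s'\in\mathcal S_k\cup\mathcal S_{k+1}$. The interval $J_k\cap J_{k+1}$ contains two intervals of length $\tau$ at distance $\tau$. By Γ.1, each contains a point $t$ with $e_t(s)+e_t(s')\le C\varepsilon$. Thus $\Lambda_s$ and $\Lambda_{s'}$ differ by at most $C\varepsilon$ at two points at least $\tau$ apart, and hence on all of $[-1,1]$.

Chaining over $k$, all these functions are within $C\varepsilon$ of any one of them, say $\Lambda(t)=\alpha+\lambda t$ with $0\le\lambda\le C$. Replace $\Lambda_s$ by $\Lambda$ in (A.1) and integrate over $\mathcal S_k$. For all $t\in I$ and $|\omega|\le1$,

$$\begin{aligned}\mu\{h^*<t,\ h\ge\omega\}&\ge c(\Lambda(t)-\omega-C\varepsilon)_+,\\ \mu\{h^*\ge t,\ h\le\omega\}&\ge c(\omega-\Lambda(t)-C\varepsilon)_+.\end{aligned} \tag{A.6}$$

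*Step 3: the mean square error.* Put $g=h-\Lambda\circ h^*$. It is bounded and has the form (2) [or (3)]. Choose a constant $\rho>0$ with $\lambda\rho\le1/2$, and define $\Phi$ as in Lemma 5.

Let $t\in I$. If $0<t-h^*(r)<\rho g(r)$, then $h(r)-\Lambda(t)\ge g(r)/2$. By (A.6), the points $r'$ for which $(r,r')$ is counted in $D_t$ have measure at least $c(g(r)-C\varepsilon)_+$. For $g(r)<0$, use the other line of (A.6) and the pairs $(r',r)$. Finally, if $|g(r)|\le2C\varepsilon$, then $\Phi(r,t)$ is $O(\varepsilon)$ and vanishes unless $|h^*(r)-t|\le2C\rho\varepsilon$. Since $h^*$ has a bounded density, these observations give

$$\int\Phi(r,t)\,d\mu(r)\le C(D_t+\varepsilon^2),\qquad t\in I.$$

Integrate with respect to $F^*$ and apply Lemma 5 for each $s$. This yields $\|g\|\le C\varepsilon$.

By W.2, $\|h-\lambda h^*\|\le\|g\|$. Since $\lambda\ge0$ and $\|h\|=\|h^*\|$, we also have $|1-\lambda|\,\|h^*\|\le\|h-\lambda h^*\|$. Hence $\|h-h^*\|\le C\varepsilon$, which proves (4).

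*Step 4: choice probabilities.* For a bounded function $p$, put

$$\mathcal Q_p(h)=\iint(p(r)-p(r'))\operatorname{sgn}(h(r)-h(r'))\,d\mu\,d\mu.$$

Let $p^*=F^*\circ h^*$ and $p=F\circ h$. When $h^*(r)<h^*(r')$,

$$p^*(r')-p^*(r)=\int1[h^*(r)<t\le h^*(r')]\,dF^*(t).$$

It follows that

$$2D(h)\le\mathcal Q_{p^*}(h^*)-\mathcal Q_{p^*}(h)\le4D(h). \tag{A.7}$$

Since $F$ is nondecreasing, $\mathcal Q_p(h)\ge\mathcal Q_p(h^*)$. Therefore

$$2D(h)\le\mathcal Q_{p^*-p}(h^*)-\mathcal Q_{p^*-p}(h)\le4\|p-p^*\|\,\|k_h\|.$$

Lemma 1 and (4) give (5). If $p=p^*$ almost everywhere, then $h=h^*$ almost everywhere. The monotone functions $F$ and $F^*$ then agree on a dense subset of the range of $h^*$, and so almost everywhere on it. Q.E.D.

**PROOF OF THEOREM 3:** Suppose that $F^*$ is strictly increasing and the condition in (a) holds. The restriction of $F^*$ to $T$ is not concentrated on a lattice. Its transform therefore has modulus less than $F^*(T)$ at every $\xi\ne0$, and continuity gives $\Delta(T)>0$. Let $I$ be the range of $h^*$ trimmed by $6\tau$ at each end. For small $\tau$,

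$$\Delta(I)\ge\Delta(T)-2F^*(T\setminus I)>0.$$

Thus W.3, Γ.1 and Γ.2 hold for some $(\kappa,\tau)$, and Theorem 2 applies.

For the other assertions, take a large $\xi$, a phase $\theta$, and $\delta=1/(2\xi)$. Put

$$g=\delta[\sin(\xi x-\theta)+\sin(\xi y)],\qquad\sigma(t)=|\sin((\xi t-\theta)/2)|.$$

For every $t$,

$$|g|\le2\delta\,\sigma(h^*)\le2\delta\,\sigma(t)+\tfrac12|h^*-t|. \tag{A.8}$$

Let $h$ be the increasing affine transformation of $h^*+g$ that satisfies W.2. For large $\xi$ it belongs to $W$. By the Riemann–Lebesgue lemma, $g/\delta$ tends weakly to zero while its norm tends to one, whatever the phases. The distance from $g$ to the span of $1$ and $h^*$ is thus eventually at least $\delta/2$. The normalizing scale factor tends to one, so $\|h-h^*\|\ge\delta/4$ for large $\xi$.

By (A.8), a pair counted in $D_t(h)$ satisfies $|h^*(r)-t|+|h^*(r')-t|\le8\delta\sigma(t)$. Thus $D_t(h)\le C\delta^2\sigma(t)^2$. Also, $D_t(h)=0$ for $t\notin T$. Taking $\theta$ to be the argument of $\int_Te^{i\xi t}dF^*$, we obtain

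$$\frac{D(h)}{\|h-h^*\|^2}\le C\Big(F^*(T)-\Big|\int_Te^{i\xi t}dF^*\Big|\Big).$$

This proves necessity in (a).

For (b), choose a large $\xi$ and a phase $\theta$ for which $\sigma$ vanishes on the lattice. By (A.8), $1[h^*+g\ge t]=1[h^*\ge t]$ at each lattice point $t$. Hence $h\neq h^*$, together with the correspondingly transformed $F^*$, generates the true choice probabilities. Q.E.D.

## APPENDIX B

This appendix proves Theorems 4–6. We use two published inequalities.

*Bernstein's inequality for U-statistics* (Arcones, 1995). Let $U$ be a U-statistic of order two from $N$ independent, identically distributed observations, with a symmetric kernel bounded by 2. Let $\sigma^2$ be the variance of the conditional expectation of the kernel given one observation. For a universal constant $C_0$ and all $u>0$,

$$\Pr(|U-EU|\ge u)\le4\exp\Big(-\frac{Nu^2}{C_0(\sigma^2+u)}\Big).$$

*Fano's inequality* (see Tsybakov, 2009, Chapter 2). Suppose that each of $M$ distributions has Kullback–Leibler divergence at most $B$ from a common distribution. If some test selects each of them correctly with probability at least $1/2$, then $\log M\le2B+2\log2$.

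In the logit model with $G=\mu$, the divergence between the laws of $n$ observations under $h$ and $h'$ is at most $n\|h-h'\|^2/8$. This holds because the second derivative of $\log(1+e^t)$ is at most $1/4$.

**PROOF OF THEOREM 4:** Put $U_h=Q_N(h)-Q_N(h^*)$ and $d_h=\|h-h^*\|$. The integrand of the difference in (A.7) is nonnegative. Hence G.1 and (4) give, for a constant $c_0>0$,

$$-Cd_h^2\le EU_h\le-c_0d_h^2.$$

The kernel of $U_h$ is symmetric and bounded by 2. Its conditional expectation given $(y,r)$ is at most $2k_h(r)/\kappa$ in absolute value. By Lemma 1, $\sigma^2\le Cd_h^2$. For every $u>0$ with $u\ge d_h$, it follows that

$$\Pr(|U_h-EU_h|\ge c_0u^2/3)\le4e^{-cNu^2}. \tag{B.1}$$

Let $h_0\in H$ satisfy $d_{h_0}=\delta$. If $x\ge C\delta$ with $C\geq1$ large, then $EU_{h_0}\ge-c_0x^2/3$. Apply (B.1) to $h_0$ with $u=x$, and to each $h\in H$ having $d_h\ge x$ with $u=d_h$. Outside the exceptional events, every such $h$ satisfies

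$$U_h<-2c_0x^2/3<U_{h_0},$$

and so is not selected. This proves (6).

The right side of (6) is at most $8(\#H)e^{-cNx^2}$. Integrating the smaller of this bound and one gives (7). The Borel–Cantelli lemma gives almost sure convergence. Q.E.D.

**PROOF OF THEOREM 5:** Put $\delta^2=8R_n(W)+1/n$. Let $H$ be a maximal subset of $W$ whose points are at distance at least $\delta$ from one another. It is finite because the members of $W$ are uniformly bounded and Lipschitz. Every member of $W$ is within $\delta$ of $H$.

In the logit model, some estimator has maximal risk at most $\delta^2/8$. By Markov's inequality, the point of $H$ nearest to it recovers any true $h\in H$ with probability at least $1/2$. Apply Fano's inequality to the points of $H$ within $x$ of $h^*$. Since $n\delta^2\ge1$, we obtain

$$\#\{h\in H:\|h-h^*\|\le x\}\le4e^{nx^2/4}\le e^{2nx^2},\qquad x\ge\delta. \tag{B.2}$$

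Suppose that $cN\ge9n$, where $c$ is the constant in (6). Split the sum in (6) according to $2^jx\le\|h-h^*\|<2^{j+1}x$. For $x\ge C\delta$,

$$\Pr(\|\hat h-h^*\|\ge x)\le4e^{-nx^2}+4\sum_{j\ge0}e^{-4^jnx^2}\le12e^{-nx^2}.$$

Integration gives $E\|\hat h-h^*\|^2\le C\delta^2$. Q.E.D.

**PROOF OF THEOREM 6:** Condition on the first sample, and put $\delta=\|\hat h-h^*\|$. If $t$ lies between $\hat h(r)$ and $h^*(r)$, then $|h^*(r)-t|\le|\hat h(r)-h^*(r)|$. Integrating the first bound of Lemma 1 with respect to $dF(t)$ gives

$$\|F\circ\hat h-F\circ h^*\|_1\le C\delta\qquad\text{for all }F\in\Gamma. \tag{B.3}$$

The same bound shows that $P_B=G\{\hat h\in B\}\le C(1/m+\delta)$ for each interval $B$ of the partition.

For $P_B>0$, let $p_B=E[y\mid\hat h(r)\in B]$, and let $N_B$ count the new observations with $\hat h(r^i)\in B$. The value $\tilde F_B$ of $\tilde F$ on $B$ satisfies

$$E|\tilde F_B-p_B|\le E(N_B+1)^{-1/2}\le(NP_B)^{-1/2}.$$

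Let $o_B$ be the oscillation of $F^*$ on $B$, so that $\sum_Bo_B\le1$. For $t\in B$,

$$|p_B-F^*(t)|\le o_B+E\big[\,|F^*\circ h^*-F^*\circ\hat h|\ \big|\ \hat h\in B\big].$$

Multiply these bounds by $P_B$ and sum over $B$. Using G.1 and (B.3), we obtain

$$E\|\tilde F\circ\hat h-F^*\circ\hat h\|_1\le C\big(\sqrt{m/N}+1/m+\delta\big).$$

Rounding $\inf_BF^*$ down to a multiple of $1/m$ defines $F_m\in\Gamma_m$ with $\|F_m\circ\hat h-F^*\circ\hat h\|_1\le C(1/m+\delta)$. By the definition of $\hat F$ and the triangle inequality, the last display also holds for $\hat F$. Apply (B.3) to $\hat F$ and $F^*$, and average over the first sample. Q.E.D.

## APPENDIX C

This appendix proves the Corollary.

*Upper bounds.* In the supremum norm, the logarithm of the $\delta$-covering number is $O(\delta^{-K/\beta})$ for a Hölder ball (Kolmogorov and Tikhomirov, 1959). It is $O(\delta^{-K/2})$ for uniformly bounded and Lipschitz concave functions (Bronshtein, 1976). The map from $V$ to the corresponding member of $W$ is Lipschitz, so $W$ has nets of the same orders. Optimizing $\delta$ in (7) gives the first two bounds.

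If $W$ lies in a space of dimension $k$, a $\delta$-separated subset has at most $(1+2x/\delta)^k\le\exp(2kx^2/\delta^2)$ points in a ball of radius $x\ge\delta$. Thus a maximal such subset satisfies (B.2) when $\delta^2=k/n$. The last paragraph of the proof of Theorem 5, with $n$ proportional to $N$, gives the third bound.

*Lower bounds.* Constants here may depend on $(K,\beta,L)$, and we put $\beta=2$ in Example 4. Let $V_0(u)=4u_K-\sum_iu_i^2$, and take $L$ large. Choose a nonzero smooth function $\psi$, supported in the interior of the unit cube, with zero integral over its last argument. Divide the cube into $m^K$ equal cubes with lower corners $u^{(j)}$. For $\epsilon\in\{0,1\}^{m^K}$, put

$$V_\epsilon(u)=V_0(u)+am^{-\beta}\sum_j\epsilon_j\,\psi(m(u-u^{(j)})).$$

For a small constant $a>0$, all these functions satisfy the restrictions of the example.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies, for $m^K\ge8$, at least $2^{m^K/8}$ vectors that differ pairwise in at least $m^K/8$ coordinates. By the zero integral condition,

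$$\|h_{V_\epsilon}-h_{V_{\epsilon'}}\|^2=2\|V_\epsilon-V_{\epsilon'}\|^2.$$

The corresponding functions $h_{V_\epsilon}$ are therefore separated by at least $cm^{-\beta}$. They all lie within $Cm^{-\beta}$ of $h_{V_0}$.

Divide them into a bounded number of groups within which their norms differ by at most half of this separation, and retain the largest group. For any nonzero $f$ and $f'$,

$$\Big\|\frac f{\|f\|}-\frac{f'}{\|f'\|}\Big\|\ge\frac{\|f-f'\|-\big|\|f\|-\|f'\|\big|}{\|f\|}.$$

For large $m$, normalization thus leaves at least $e^{cm^K}$ members of $W$ with pairwise distances between $cm^{-\beta}$ and $Cm^{-\beta}$. Their divergences in the logit model are at most $CNm^{-2\beta}$.

Take $m=\lceil C'N^{1/(2\beta+K)}\rceil$ with $C'$ large. By Fano's inequality, no test selects every one of these functions correctly with probability at least $1/2$. Hence $R_N(W)\ge cm^{-2\beta}$, which has the stated order. Q.E.D.
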